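# An iterated logarithm threshold for jackknife selection among misspecified logistic models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Jackknife; Bias reduction; Kullback–Leibler divergence; Model selection; Misspecification; Minimax risk

**Abstract.** The jackknife information criterion of Lee, Babu and Rao estimates how close a model can come to an unspecified true distribution. We ask how many observations this task needs when the number $p$ of parameters is large. The candidates are logistic regressions with coefficients in the unit ball, and the only assumption on the truth is that the second moment matrix of the covariates is at most the identity. Write $\log^{(k)}$ for the $k$ times iterated logarithm, and suppose that $p$ is large and $\log^{(k)}p\ge1$. We prove that, with $n=\lceil p/\log^{(k)}p\rceil$ observations, (a) a grouped jackknife criterion estimates the minimal Kullback–Leibler divergence, up to a constant common to all candidates, with error at most $Ck^{-1/2}$, and (b) every rule for choosing between two candidates has worst case excess divergence at least $\exp(-C^k)$. Consequently, (c) uniformly consistent selection is possible if and only if $p/n$ is eventually below every fixed iterated logarithm of $p$. Part (a) holds for every log likelihood that is concave and Lipschitz in a linear predictor.

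## 1. Introduction

Since Akaike (1974), candidate models have commonly been ranked by their Kullback–Leibler (KL) divergence from the true distribution $g$. Suppose that a candidate describes a response $Y$ by conditional densities $f(y\mid\theta^\top x)$, $\theta\in\Theta^p\subset\mathbb R^p$. The smallest divergence that it can reach is

$$\min_{\theta\in\Theta^p}D_{KL}[g;f_\theta]=D_{KL}[g;f_0]-V,\qquad V=\max_{\theta\in\Theta^p}E_g\log\frac{f(Y\mid\theta^\top X)}{f(Y\mid0)}.\tag{1}$$

Candidates built on different covariates share the term $D_{KL}[g;f_0]$, so the best approximating candidate is the one with the largest $V$. The maximized log likelihood overestimates $V$. Lee, Babu and Rao (2012) proposed to reduce this bias by the jackknife, so that non-nested candidates could be compared without specifying $g$. Their theory treats fixed $p$. The bias matters most when $p$ is large, and this raises the question of how far their programme can be carried by any method.

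One line of work extends bias reduction to growing dimension. Lin et al. (2024) showed, under tail conditions, that the jackknife gives root-$n$ inference for smooth functionals of Z-estimators when $n$ is large compared with $p^{3/2}$. Chang and Kuchibhotla (2026) develop and review higher order corrections for smooth functionals. Such corrections start from an estimate close to the true parameter, which is not available when $p\ge n$.

A second line shows that the quality of the best fit can sometimes be estimated when the fit itself cannot. For linear regression with known covariance, order $\sqrt p$ observations suffice (Dicker, 2014; Verzelen and Gassiat, 2018). The closest work to ours is Kong and Valiant (2018). For unknown covariance they reached accuracy $\epsilon$ with order $p^{1-c(\epsilon)}$ observations, in linear models with independent noise and in correctly specified logistic models with Gaussian covariates. They left other losses open, and expected strong results for classification to need stringent distributional assumptions. For discrete functionals such as entropy, the possible saving is a single factor $\log p$ (Valiant and Valiant, 2011; Wu and Yang, 2016).

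We settle the consistency question for logistic candidates when $\Theta^p$ is the unit ball and $g$ is restricted only by $E_gXX^\top\preceq I$. Let $R(n,p)$ be the minimax mean absolute error in estimating $V$. For large $p$, and every $k\ge1$ with $\log^{(k)}p\ge1$, we prove

$$\exp(-C^k)\le R(n,p)\le Ck^{-1/2}\qquad\text{at }n=\lceil p/\log^{(k)}p\rceil.\tag{2}$$

Neither bound involves $p$. The same bounds hold for the excess divergence in choosing between two candidates. Thus the bias can be removed uniformly, even along some sequences with $n=o(p)$. Yet $p/\log\log\log p$ observations are too few for consistency, and the same is true with any fixed number of logarithms.

Both proofs have classical ingredients. Polynomial approximation for upper bounds, and priors with matching moments for lower bounds, come from Lepski et al. (1999) and Cai and Low (2011). We also use higher order jackknife combinations (Schucany et al., 1971), the decomposition of Efron and Stein (1981), and Chebyshev acceleration (Golub and Varga, 1961). The lower bound uses distributions with equal low order marginals, as in secret sharing (Bogdanov et al., 2016). The new steps are to run likelihood ascent on the *expectations* of inconsistent statistics, and to construct a repeated encoding that the population likelihood maximizer undoes.

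Section 2 gives the conditions and notation. Section 3 constructs jackknife estimators of the powers of an expectation. Section 4 defines the criterion and proves the upper bound. Section 5 proves the lower bound and derives the threshold. Section 6 discusses the scope of the results.

## 2. Preliminaries

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be *iid* with law $g$. Put $\ell(u,y)=\log\{f(y\mid u)/f(y\mid0)\}$ and $\Theta^p=\{\theta\in\mathbb R^p:\|\theta\|\le1\}$. Two conditions are used throughout.

**(C1)** For each $y$, the function $u\mapsto\ell(u,y)$ is concave and 1-Lipschitz.

**(C2)** $E_gXX^\top\preceq I_p$.

They imply $0\le V\le1$. By the Cauchy–Schwarz inequality, (C2) also gives

$$\|E_g[Xw(Z)]\|\le\{E_gw(Z)^2\}^{1/2}\quad\text{for every function }w.\tag{3}$$

**Remark on (C1).** The logistic model has $y=\pm1$ and $\ell(u,y)=yu/2-\log\cosh(u/2)$. Laplace, quantile and Huber regression with fixed scale are other examples. For the upper bound, any other known radius, Lipschitz constant or bound in (C2) reduces to this case by rescaling.

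Define $R(n,p)=\inf_{\hat V}\sup_gE|\hat V-V|$, where the supremum is over all $g$ satisfying (C2).

In the selection problem, an observation is $(X^+,X^-,Y)$. Each of $X^\pm\in\mathbb R^p$ satisfies (C2) and defines a candidate with value $V^\pm$. A rule $\hat b\in\{+,-\}$ incurs the excess divergence $\max(V^+,V^-)-V^{\hat b}$. Let $S(n,p)$ be its minimax expected value. Choosing the candidate with the larger estimate shows that

$$S(n,p)\le2R(n,p).\tag{4}$$

**Remark on the maximized likelihood.** Let $V_n=\max_{\theta\in\Theta^p}n^{-1}\sum_i\ell(\theta^\top X_i,Y_i)$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$E|V_n-V|\le4\sqrt{p/n}.\tag{5}$$

Uniform consistency of $V_n$ does require $p/n\to0$. In the logistic model, let $X$ be $\sqrt p$ times a uniformly chosen coordinate vector, and let $Y$ be an independent fair sign. Then $V=0$. Taking $\theta_j=Y_i/\sqrt p$ when $i$ is the only observation in coordinate $j$, and $\theta_j=0$ otherwise, gives $EV_n\ge0.37(1-1/p)^{n-1}$.

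We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and $\log^*p$ for the largest $k$ with $\exp^{(k)}(1)\le p$. The symbols $C$ and $p_0$ denote absolute constants whose values may change.

## 3. Jackknife estimators of the powers of an expectation

Let $T$ be a statistic. A *replicate* of $T$ is its value after some of its observations have been replaced by spare ones. The obvious unbiased estimator of $(ET)^j$ multiplies $j$ independent replicates, and so needs $j$ times the data. The following theorem shows that heavily overlapping replicates can be used instead, whatever the form of $T$.

**Theorem 1.** *There is an absolute integer $c_0$ with the following property. For every integer $A\ge2$ there is $M\le\exp^{(c_0)}(A)$ such that, if $n\ge M$ and $T$ is a statistic of at most $n$ iid observations with $|T|\le1$, then at most $n/A$ spare observations suffice to form statistics $U_0,\ldots,U_A$ with*

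$$|EU_j-(ET)^j|\le1/A\quad\text{for every }g.$$

*Each $U_j$ is a polynomial of degree at most $j$ in a common list of at most $M$ replicates, and the absolute values of its coefficients sum to at most $M$. The replacements and coefficients depend neither on $g$ nor on the form of $T$.*

**Proof.** Fix $\alpha\in(0,1/2]$, and put

$$N=\lceil\{4A^2\log(2/\alpha)\}^2\rceil,\qquad d=\lceil\sqrt N\log(2/\alpha)\rceil.$$

Assume $n\ge N$. Divide the arguments of $T$ into $N$ groups, possibly empty, each of size at most $2n/N$. Set aside $d$ spare blocks, each as large as the largest group. They contain at most $2dn/N\le n/A^2$ observations.

Given groups $a_1,\ldots,a_i$, replace group $a_1$ from the first spare block, then group $a_2$ from the second, and so on. Let $T^{(i)}$ be the average of the resulting replicates over all $N^i$ sequences, with $T^{(0)}=T$. If $E_a$ integrates out group $a$, then

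$$E[T^{(i)}\mid\text{original data}]=\mathcal A^iT,\qquad\mathcal A=\frac1N\sum_{a=1}^NE_a.$$

The $E_a$ are commuting orthogonal projections whose product is $E$. Hence the spectrum of $\mathcal A$ on centred functions lies in $[0,1-1/N]$.

Let $P_d$ be the Chebyshev polynomial of degree $d$, and set

$$Q(t)=\frac{P_d\{t/(1-1/N)\}}{P_d\{1/(1-1/N)\}}=\sum_{i=0}^db_it^i.$$

Since $N\ge4$, the denominator is at least $\frac12(1+\sqrt{2/N})^d\ge\frac12e^{d/\sqrt N}\ge1/\alpha$. Thus $Q(1)=1$ and $|Q|\le\alpha$ on $[0,1-1/N]$. The absolute coefficients of $P_d$ sum to at most $3^d$, so $\sum_i|b_i|\le4^d$. The jackknife combination $\tilde T=\sum_ib_iT^{(i)}$ therefore satisfies

$$\big\|E[\tilde T\mid\text{original data}]-ET\big\|_{L^2}\le\alpha.\tag{6}$$

Start with $U_0=1$ and $M_0=A$. At step $j$, apply this construction with $\alpha_j=1/(A^2M_{j-1})$ and new spare blocks, obtaining $N_j,d_j,\tilde T_j$. Put

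$$U_j=U_{j-1}\tilde T_j,\qquad M_j=M_{j-1}(4N_j)^{d_j+1}.$$

Then $M_j$ bounds $N_j$, the number of replicates used so far, and the coefficient sum of $U_j$. Given the original data, $U_{j-1}$ and $\tilde T_j$ are independent. So (6) yields

$$|EU_j-EU_{j-1}\,ET|\le M_{j-1}\alpha_j=A^{-2}.$$

Summing these errors proves the bias bound. The $A$ steps use at most $n/A$ spare observations.

Finally, the definitions give $\log M_j\le CA^2(\log M_{j-1})^3$. Hence $\log M_A\le(CA^2)^{3^A}$, and $M=M_A$ has the required size. □

## 4. Jackknife information criterion

The criterion imitates gradient ascent on the population log likelihood. When $n\le p$, the population iterates cannot in general be estimated consistently. We construct noisy vectors whose expectations follow them, and show that the final scalar has small variance.

Throughout this section $n\le p$, since surplus observations can be discarded. Let $1/\epsilon\ge2$ be an integer. We make two preliminary changes.

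First, replace $X$ by $0$ whenever $\|X\|^2>p/\epsilon^2$. This event has probability at most $\epsilon^2$, so the replacement changes $V$ by at most $\epsilon$ and preserves (C2).

Second, replace $\ell$ by $\ell_\epsilon(u,y)=(2\epsilon)^{-1}\int_{-\epsilon}^{\epsilon}\ell(u+s,y)\,ds$. This function is concave and within $\epsilon/2$ of $\ell$. Its derivative $\ell_\epsilon'$ is bounded by $1$ and is $\epsilon^{-1}$-Lipschitz. With the truncated $X$, put

$$\Psi(\theta)=E_g\ell_\epsilon(\theta^\top X,Y),\qquad V_\epsilon=\max_{\Theta^p}\Psi,\qquad\text{so that }|V_\epsilon-V|\le3\epsilon/2.\tag{7}$$

**Definition 1.** A *scheme of size $B$* is a sequence of at most $B$ vector statistics

$$\vartheta_a=\frac1n\sum_{i=1}^nX_i\,h_{a,i}(Y_i,X_i^\top\vartheta_1,\ldots,X_i^\top\vartheta_{a-1}).$$

The functions $h_{a,i}$ are non-random and twice continuously differentiable in the arguments after $Y_i$. Their values and their first and second partial derivatives are bounded by $B$. The last statistic is the *output*. In a *scalar scheme*, the leading factor $X_i$ is omitted from the last sum. Observation $i$ is *unused* if every $h_{a,i}$ vanishes.

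**Lemma 1.** *Let $p\ge p_0$, $1\le B\le\log^{(3)}p$ and $p/\epsilon^2\le Bn$. The output $\vartheta$ of a scheme of size $B$ satisfies $\mathrm{Var}(v^\top\vartheta)\le p^{-1/2}$ for every unit vector $v$. The output of a scalar scheme of size $B$ also has variance at most $p^{-1/2}$.*

**Proof.** Take an independent sample $Z_1',\ldots,Z_n'$, and let $\mathbf X,\mathbf X'$ be the two design matrices. We use the matrix Chernoff inequality (Tropp, 2012): for independent positive semidefinite $p\times p$ matrices $W_i$ with $\|W_i\|_{op}\le r$ and $\|\sum EW_i\|_{op}\le\mu$,

$$P\Big(\Big\|\sum W_i\Big\|_{op}\ge t\Big)\le p(e\mu/t)^{t/r},\qquad t\ge\mu.$$

Take $r=Bn$, $\mu=2n$ and $t=n\Lambda$ with $\Lambda=15B\log p$. Then both design matrices have norm at most $\sqrt{n\Lambda}$, except on an event of probability at most $p^{-14}$. We first work outside that event.

Let $\vartheta_a^{(i)}$ be $\vartheta_a$ with $Z_i$ replaced by $Z_i'$, and let $\Delta_a$ be the matrix with columns $\vartheta_a^{(i)}-\vartheta_a$. Suppose that $\|\Delta_b\|_{op}\le D/\sqrt n$ for all $b<a$, where $D\ge1$. Then $F_b=\mathbf X\Delta_b$ has norm at most $\sqrt\Lambda D$. Define

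$$\Gamma_{ji}=h_{a,j}\big(Y_j,(X_j^\top\vartheta_b^{(i)})_{b<a}\big)-h_{a,j}\big(Y_j,(X_j^\top\vartheta_b)_{b<a}\big).$$

By Taylor's formula, $\Gamma=\sum_{b<a}\Omega_bF_b+\Gamma'$. Here each $\Omega_b$ is diagonal with entries bounded by $B$, and

$$|\Gamma'_{ji}|\le\tfrac12B^2\sum_{b<a}(F_b)_{ji}^2.$$

Every row and column of $F_b$ has squared length at most $\Lambda D^2$. So the absolute row and column sums of $\Gamma'$, and hence its operator norm, are at most $B^3\Lambda D^2/2$. It follows that $\|\Gamma\|_{op}\le2B^3\Lambda D^2$.

For some numbers $|\beta_i|,|\beta_i'|\le B$, we have

$$\vartheta_a^{(i)}-\vartheta_a=\frac1n\sum_jX_j\Gamma_{ji}+\frac1n(\beta_i'X_i'-\beta_iX_i).$$

Thus $\|\Delta_a\|_{op}\le KD^2/\sqrt n$ with $K=4B^3\Lambda^{3/2}$. By induction, $\|\Delta_a\|_{op}\le K^{2^B}/\sqrt n$ for every $a$.

On the exceptional event we use $\|\vartheta\|^2\le B^3n$. The Efron–Stein inequality now gives

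$$\mathrm{Var}(v^\top\vartheta)\le\tfrac12E\sum_i\{v^\top(\vartheta^{(i)}-\vartheta)\}^2\le K^{2^{B+1}}/n+2B^3p^{-12}.$$

For large $p$ we have $K\le(\log p)^2$, $2^B\le\log\log p$ and $n\ge p/B$, so the bound is $p^{-1+o(1)}$. For a scalar scheme, a column of ones replaces the leading design matrix in the last step. Its norm is $\sqrt n$, so the same argument applies. □

The next lemma estimates the value and gradient of $\Psi$ at the unknown expectation of a statistic.

**Lemma 2.** *There is an absolute integer $c$ with the following property. Let $\hat\theta$ be the output of a scheme of size $B\ge p/(m\epsilon^2)$ that leaves at least $2m$ observations unused. Suppose that $E\|\hat\theta\|^2\le B$ and $B'=\exp^{(c)}(B)\le n$, and put $\bar\theta=E\hat\theta$. Using $2m$ further observations, and without knowing $g$, one can construct a scheme with output $\hat G$ and a scalar scheme with output $\hat W$, both of size $B'$, such that*

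$$\|E\hat G-\nabla\Psi(\bar\theta)\|\le\epsilon^2,\qquad|E\hat W-\Psi(\bar\theta)|\le\epsilon^2,\qquad E\|\hat G\|^2\le B'.$$

**Proof.** Put $L=18B\epsilon^{-5}$, $T_x=\tanh(x^\top\hat\theta/L)$ and $t(x)=ET_x$. Since $|\tanh s-s|\le s^2$, condition (C2) gives

$$E_g|Lt(X)-X^\top\bar\theta|\le B/L.$$

Let $\varphi$ be $\ell_\epsilon'$ or $\ell_\epsilon$. Then $\varphi(Lt(x),y)$ is within $\epsilon^2/3$ of $\varphi(x^\top\bar\theta,y)$. For $\ell_\epsilon$ this holds in $L^1(g)$. For $\ell_\epsilon'$ it holds in $L^2(g)$, because the squared distance is at most $2B/(\epsilon L)=\epsilon^4/9$.

On $[-1,1]$, the function $t\mapsto\varphi(Lt,y)$ is bounded by $L+1$ and is $(L/\epsilon)$-Lipschitz. Its Bernstein polynomial $\sum_{j\le r}a_j(y)t^j$ of degree $r=\lceil9L^2\epsilon^{-6}\rceil$ has uniform error at most $\epsilon^2/3$. Its coefficients satisfy $\sum_j|a_j(y)|\le2^r(L+1)$.

Apply Theorem 1 to $T_x$ with $A=\lceil3\cdot2^r(L+1)\epsilon^{-2}\rceil$. We have $A\ge r$ and $A\ge B\ge n/m$, so $m$ spare observations suffice. The same replacements serve for every $x$. Put

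$$\hat w(x,y)=\sum_{j\le r}a_j(y)U_j(x).$$

Adding the three errors shows that $E\hat w(x,y)$ is within $\epsilon^2$ of $\varphi(x^\top\bar\theta,y)$, in the respective norm.

Let $J$ index $m$ observations that are still unused. Define

$$\hat G=\frac1m\sum_{i\in J}X_i\hat w(Z_i)\quad\text{for }\varphi=\ell_\epsilon',\qquad\hat W=\frac1m\sum_{i\in J}\hat w(Z_i)\quad\text{for }\varphi=\ell_\epsilon.$$

These observations are independent of the function $\hat w$. The bias bounds follow, using (3) for $\hat G$. Independence also gives $E\|\hat G\|^2\le(1+p/m)\sup|\hat w|^2$.

Each replicate of $\hat\theta$ is the output of a relabelled scheme of size $B$. Concatenate these at most $M$ schemes and append the last sum. The number of stages, the derivative bounds and $\sup|\hat w|$ are then at most fixed powers of $ABM$. Since $\epsilon^{-2}\le B$, we have $A\le\exp(B^C)$, while $M\le\exp^{(c_0)}(A)$. An absolute $c$ therefore suffices. □

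**Definition 2.** Let $t_*=\epsilon^{-2}$ and $m=\lfloor n/(4t_*+4)\rfloor$. For each $\lambda\in\{\epsilon,2\epsilon,\ldots,1\}$, start from $\hat\theta_0=0$ and compute

$$\hat\theta_{t+1}=\hat\theta_t+\tfrac\epsilon2(\hat G_t-\lambda\hat\theta_t),\qquad0\le t<t_*,$$

where $\hat G_t$ comes from Lemma 2 applied to $\hat\theta_t$. Call the last iterate $\hat\theta^\lambda$, and let $\hat W^\lambda$ be the scalar statistic that Lemma 2 attaches to it. Let $\check\theta^\lambda$ be an independent copy of $\hat\theta^\lambda$ computed from unused observations. Put

$$\hat V=\min_\lambda\Big\{\hat W^\lambda+\frac\lambda2\big(1-(\hat\theta^\lambda)^\top\check\theta^\lambda\big)\Big\}.$$

The information criterion is $-2n\hat V$. All values of $\lambda$ use the same $n$ observations, and the sizes supplied to Lemma 2 are specified in the proof below.

**Theorem 2.** *Assume* (C1) *and* (C2). *If $1\le k\le\log^*p$ and $n\ge p/\log^{(k)}p$, then*

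$$R(n,p)\le Ck^{-1/2}.$$

*For $k$ above an absolute constant, $\hat V$ attains this bound with $\epsilon$ of order $k^{-1/2}$.*

**Proof.** Since $0\le V\le1$, we may assume that $k$, and hence $p$, is large. Take $1/\epsilon=\lfloor\{k/(4c+4)\}^{1/2}\rfloor$, and put

$$B_0=\log^{(\lceil k/2\rceil)}p,\qquad B_{t+1}=\exp^{(c+1)}(B_t).$$

For large $k$,

$$\frac p{m\epsilon^2}\le Ck^2\log^{(k)}p\le B_0,\qquad B_{t_*+1}\le\log^{(3)}p\le n.$$

By induction, $\hat\theta_t$ is the output of a scheme of size $B_t$, and $E\|\hat\theta_t\|^2\le B_t$. So every application of Lemmas 1 and 2 is permitted.

Let $\Phi_\lambda(\theta)=\Psi(\theta)+\frac\lambda2(1-\|\theta\|^2)$. It is concave, with a $(2/\epsilon)$-Lipschitz gradient. Consider the exact iterates $\theta_0=0$ and $\theta_{t+1}=\theta_t+\frac\epsilon2\nabla\Phi_\lambda(\theta_t)$, and call the last one $\theta^\lambda$. The one-step inequality for gradient ascent (Beck and Teboulle, 2009, Lemma 2.3) states that, for every $\theta$,

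$$\Phi_\lambda(\theta)-\Phi_\lambda(\theta_{t+1})\le\epsilon^{-1}\big(\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2\big).$$

Taking $\theta=\theta_t$ shows that the values increase. Taking for $\theta$ a maximizer of $\Psi$ on $\Theta^p$ and summing gives $\Phi_\lambda(\theta^\lambda)\ge V_\epsilon-\epsilon$ for every $\lambda$.

Conversely, $\|\nabla\Psi\|\le1$ by (3). The constrained problem therefore has a Lagrange multiplier $\lambda_*\in[0,1]$, for which $\sup\Phi_{\lambda_*}=V_\epsilon$. A grid point $\lambda\in[\lambda_*,\lambda_*+\epsilon]$ has $\sup\Phi_\lambda\le V_\epsilon+\epsilon/2$. Hence

$$\big|\min_\lambda\Phi_\lambda(\theta^\lambda)-V_\epsilon\big|\le\epsilon.\tag{8}$$

The gradient step is a nonexpansive map, so Lemma 2 gives

$$\|E\hat\theta^\lambda-\theta^\lambda\|\le t_*\cdot\tfrac\epsilon2\cdot\epsilon^2=\epsilon/2.$$

Also $\|\theta_t\|\le1/\lambda$ by induction, so $\|\nabla\Phi_\lambda\|\le3$ between these two points. By independence, $E(\hat\theta^\lambda)^\top\check\theta^\lambda=\|E\hat\theta^\lambda\|^2$. Thus the expression in braces in Definition 2 has expectation within $2\epsilon$ of $\Phi_\lambda(\theta^\lambda)$.

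By Lemma 1, and by conditioning on $\check\theta^\lambda$,

$$\mathrm{Var}\,\hat W^\lambda\le p^{-1/2},\qquad\mathrm{Var}\{(\hat\theta^\lambda)^\top\check\theta^\lambda\}\le2p^{-1/2}\log^{(3)}p.$$

Since $k\le\log^*p$, the standard deviations sum to at most $\epsilon$ over the $1/\epsilon$ grid points. Together with (7) and (8), this gives $E|\hat V-V|\le6\epsilon$. □

## 5. When the sample is too small

The repeated exponentials in Section 4 cannot be avoided. To show this, we hide one sign in an array by $k$ rounds of encoding. Each round makes it exponentially less likely that a sample reveals anything about the sign. The following lemma supplies one round.

For an array $a$, let $\langle a\rangle$ be the average of its entries and $\|a\|_{av}=\langle a^2\rangle^{1/2}$. Functions act entrywise. For $\tau\in(0,1]$, let $F:\mathbb R\to(-1,1)$ be the inverse of $a\mapsto a+\tau\,\mathrm{artanh}\,a$. It is 1-Lipschitz.

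**Lemma 3.** *There is an absolute $C_1\ge1$ with the following property. Let $\tau\in(0,1]$ and $\epsilon\in(0,1/2]$. Let $q$ be a power of two and $H$ a symmetric orthogonal $q\times q$ matrix with entries $\pm q^{-1/2}$. There is a randomized map $a\mapsto a'$ of $[-\frac12,\frac12]^q$ into itself such that*

(i) *$E\|F(\epsilon^{-5}Ha')-a\|_{av}^2\le C_1^2\epsilon^2$;*

(ii) *the joint law of any set of at most $\epsilon^3\sqrt q/C_1$ entries of $a'$ does not depend on $a$.*

**Proof.** Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\phi$ be the probability density proportional to $(1+z^2)^{-3}$. There is $C_0\ge1$ such that $|\psi(z-s)-\psi(z)|\le C_0|s|\phi(z)$ for $|s|\le1$. Put $L=2C_0/\epsilon^2$. For $|v|\le2$, the measure

$$\nu_v=(1-\epsilon^2)\delta_v+\frac1L\Big[\epsilon^2\phi\Big(\frac zL\Big)-(1-\epsilon^2)\Big\{\psi\Big(\frac{z-v}L\Big)-\psi\Big(\frac zL\Big)\Big\}\Big]dz$$

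is then a probability measure. For $|\omega|\le1/L$, its characteristic function is $1-\epsilon^2+\epsilon^2\hat\phi(L\omega)$, which is real and does not involve $v$. In particular $\nu_v$ has mean zero. Its fourth moment is at most $CL^4$.

Draw independent $z_i\sim\nu_{F^{-1}(a_i)}$. Independently, draw *iid* $\zeta_i$ with density proportional to $(\sin s/s)^6$. This law has a finite fourth moment, and its characteristic function vanishes outside $[-6,6]$. Put $w=Hz+\epsilon\zeta$, and let $a'$ be $\epsilon^5w$ clipped to $[-\frac12,\frac12]$.

We have $Ew_i^4\le CL^4$ and $|\epsilon^{-5}a_i'-w_i|\le\epsilon^5w_i^2$. Hence $E\|\epsilon^{-5}a'-Hz\|_{av}^2\le C\epsilon^2$. Also $F(z_i)=a_i$ with probability at least $1-\epsilon^2$. Since $H$ is an isometry with $H^2=I$, and $F$ is bounded and 1-Lipschitz, (i) follows.

For (ii), let $\omega$ be supported on a set $J$. Then $Ee^{\mathrm i\omega^\top w}=0$ unless every $|\omega_i|\le6/\epsilon$. In that case every entry of $H\omega$ is at most $6|J|/(\epsilon\sqrt q)$ in absolute value. If $|J|\le\epsilon^3\sqrt q/(12C_0)$, this is at most $1/L$. So the characteristic function of $(w_i)_{i\in J}$ does not depend on $a$. □

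**Theorem 3.** *For the logistic model under* (C2), *if $p\ge p_0$, $1\le k\le\log^*p$ and $n\ge1$, then*

$$S(n,p)\ge\exp(-C^k)\min\Big\{1,\Big(\frac p{n\log^{(k)}p}\Big)^{1/2}\Big\}.$$

*The bound holds even if the joint law of the covariates is known.*

**Proof.** We construct a prior on $g$ under which every rule has at least this average excess divergence.

*Step 1: the encoding.* Define

$$\epsilon_k=\frac1{64(C_1+2)},\qquad\epsilon_{j-1}=\epsilon_j^7,\qquad\lambda_j=\epsilon_j^{-5}\quad(1\le j\le k),$$

and put $\gamma=\epsilon_0^2$ and $K=2e^3C_1^2\epsilon_1^{-6}$. Then $\gamma\lambda_j\le\epsilon_0$ and $\gamma\lambda_j^2\le1$. Both $K$ and $\gamma^{-(k+2)}$ are at most $\exp(C^k)$.

For $1\le j\le k$, let $t_j=\lceil K\log^{(k+1-j)}p\rceil$. Let $q_j$ be the least power of two that is at least $(C_1\epsilon_1^{-3}t_j)^2$. Because $k\le\log^*p$, we have $q_1\cdots q_k\le\sqrt p$ for $p\ge p_0$. We can therefore choose an integer $q_{k+1}$ so that the set of cells

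$$\mathcal I=\prod_{j=1}^{k+1}\{1,\ldots,q_j\}$$

has a size $N$ satisfying $p/(4k+4)\le N\le(p-1)/(k+1)$. Set

$$\tau=\min\big\{\gamma^{k+2},\ (N/(nKt_1))^{1/2}\big\}.\tag{9}$$

A *$j$-line* is a set of $q_j$ cells that differ only in coordinate $j$. Let $H_j$ act on each $j$-line by the normalized Sylvester–Hadamard matrix.

Draw a fair sign $b$, and let $a^k\in\mathbb R^{\mathcal I}$ have all entries equal to $b/2$. For $j=k,\ldots,1$, obtain $a^{j-1}$ from $a^j$ by applying Lemma 3 with $\epsilon_j$, independently on each $j$-line. Then

$$E\|F(\lambda_jH_ja^{j-1})-a^j\|_{av}\le C_1\epsilon_j.\tag{10}$$

Finally put

$$s=a^0+\tfrac12\tanh\frac{a^0+1}\tau+\tfrac12\tanh\frac{a^0-1}\tau.\tag{11}$$

The two hyperbolic tangents have opposite signs, so $|s_x|\le1$ for every cell $x$.

*Step 2: the two candidates.* We use $1+(k+1)N$ covariates and set any others to zero. Parametrize $\theta$ linearly by $\alpha_*\in\mathbb R$ and $\alpha^0,\ldots,\alpha^k\in\mathbb R^{\mathcal I}$:

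$$\theta=\tfrac12\Big(\alpha_*,\big(\gamma^{(j+1)/2}N^{-1/2}\alpha^j\big)_{j=0}^k\Big),\qquad4\|\theta\|^2=\alpha_*^2+\sum_{j=0}^k\gamma^{j+1}\|\alpha^j\|_{av}^2.$$

An observation has type $j\in\{0,\ldots,k\}$ with probability $\pi_j=\tau^2\gamma^{j+1}/128$. It then has a uniformly chosen cell $x$, and $X^+=X^-$ is the vector defined by $\theta^\top X^\pm=2u/\tau$, as follows.

- For type $0$, $u=\alpha^0_x\pm\alpha_*$ with an independent fair sign, and $Y$ has conditional mean $s_x$.
- For type $j\ge1$, $u=(\alpha^j-\lambda_jH_j\alpha^{j-1})_x$, and $Y$ is an independent fair sign.

For $\sigma=\pm1$, define $w_\sigma$ by $w_\sigma^\top\theta=\alpha_*+\sigma\gamma^{k+2}\langle\alpha^k\rangle$. Then $\|w_+\|=\|w_-\|\le3$. Choose an orthogonal matrix $O$ with $Ow_+=w_-$.

With the remaining probability $\pi_*\ge1/2$, take $X^+=\delta\xi$ and $X^-=\delta O\xi$, where $\xi$ is standard normal and $\delta^2=\tau/(8\pi_*)$. Give $Y$ the conditional mean

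$$\sqrt{\pi/2}\,(\delta\|w_+\|/8)\,\mathrm{sgn}(w_+^\top\xi).$$

On this component, $E[YX^\sigma]=\delta^2w_\sigma/8$.

The law of the covariates does not involve the encoding. Since $\gamma\lambda_j^2\le1$, types $0,\ldots,k$ contribute at most $\|\theta\|^2/2$ to $E(\theta^\top X^\sigma)^2$. The normal component contributes $\tau\|\theta\|^2/8$. So (C2) holds.

Put $A_\tau(u)=\tau\log\cosh(u/\tau)$ and

$$G_0=\big\langle\tfrac12A_\tau(\alpha^0+\alpha_*)+\tfrac12A_\tau(\alpha^0-\alpha_*)-s\alpha^0\big\rangle,\qquad G_j=\big\langle A_\tau(\alpha^j-\lambda_jH_j\alpha^{j-1})\big\rangle,$$

$$\mathcal E_\sigma(\theta)=2\|\theta\|^2-w_\sigma^\top\theta+\sum_{j=0}^k\gamma^{j+1}G_j.$$

Apply $0\le t^2/2-\log\cosh t\le t^4/12$ to the normal component. For $\|\theta\|\le1$, we obtain

$$E_g\ell(\theta^\top X^\sigma,Y)=\frac\tau{128}\{-\mathcal E_\sigma(\theta)+r(\theta)\},\qquad0\le r(\theta)\le\tau/16.\tag{12}$$

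*Step 3: the population problem decodes $b$.* Consider the unconstrained minimizer of the strongly convex function $\mathcal E_\sigma$. The stationarity equation for $\alpha_*$ gives $|\alpha_*-1|\le\gamma$. For $1\le j\le k$, the equation for $\alpha^j$ is

$$\alpha^j+\tanh\frac{\alpha^j-\lambda_jH_j\alpha^{j-1}}\tau=\eta^j.$$

Here $\eta^k=\sigma\gamma$, and for $0\le j<k$,

$$\eta^j=\gamma\lambda_{j+1}H_{j+1}\tanh\frac{\alpha^{j+1}-\lambda_{j+1}H_{j+1}\alpha^j}\tau.$$

In all cases $\|\eta^j\|_{av}\le\epsilon_0$. The function $a\mapsto a+\tanh\{(a-u)/\tau\}$ has slope at least $1$ and vanishes at $F(u)$. Therefore

$$\|\alpha^j-F(\lambda_jH_j\alpha^{j-1})\|_{av}\le\epsilon_0.\tag{13}$$

The equation for $\alpha^0$ is

$$\alpha^0+\tfrac12\tanh\frac{\alpha^0+\alpha_*}\tau+\tfrac12\tanh\frac{\alpha^0-\alpha_*}\tau=s+\eta^0.$$

By implicit differentiation, each entry of its solution is 1-Lipschitz in $\alpha_*$ and in the corresponding entry of the right side. Comparison with (11) gives $\|\alpha^0-a^0\|_{av}\le2\epsilon_0$.

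In particular $\|\alpha^j\|_{av}\le2$ for every $j$. Hence $4\|\theta\|^2\le(1+\gamma)^2+8\gamma\le2$, and the minimizer lies in $\Theta^p$.

Let $e_j=E\|\alpha^j-a^j\|_{av}$. By (10) and (13),

$$e_j\le\epsilon_0+\lambda_je_{j-1}+C_1\epsilon_j.$$

Since $\lambda_j\epsilon_{j-1}=\epsilon_j^2$, induction gives $e_j\le(C_1+2)\epsilon_j$. Thus $e_k\le1/64$ for either value of $\sigma$.

Now $\mathcal E_--\mathcal E_+=2\gamma^{k+2}\langle\alpha^k\rangle$. So $\min\mathcal E_--\min\mathcal E_+$ lies between the values of this expression at the two minimizers. Put $\Delta=\tau\gamma^{k+2}/128$. By (9) and (12),

$$E|V^+-V^--b\Delta|\le\Big(\frac4{64}+\frac1{16}\Big)\Delta=\frac\Delta8.\tag{14}$$

*Step 4: the sample does not reveal $b$.* Let $\mathcal O_0$ be the set of cells of the type $0$ observations. Let $\mathcal O_j$ be the union of the $j$-lines that contain at least $t_j$ cells of $\mathcal O_{j-1}$. Condition on all types, cells and covariates, which are independent of $b$ and of the encoding.

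The responses depend on the encoding only through the restriction of $a^0$ to $\mathcal O_0$. By Lemma 3(ii), the conditional law of $a^{j-1}$ on $\mathcal O_{j-1}$, given $a^j$, depends only on the restriction of $a^j$ to $\mathcal O_j$. Hence the sample is independent of $b$ whenever $\mathcal O_k$ is empty.

To bound the probability that $\mathcal O_k$ is not empty, define witnesses recursively. The level $0$ witness of a cell $x$ is $\{x\}$. A level $j$ witness of $x$ is a union of level $j-1$ witnesses of $t_j$ distinct cells on the $j$-line through $x$. These smaller witnesses are disjoint, because they have different $j$th coordinates. If $x\in\mathcal O_j$, then some level $j$ witness of $x$ is contained in $\mathcal O_0$.

Any given $h$ distinct cells all belong to $\mathcal O_0$ with probability at most $\rho_0^h$, where $\rho_0=n\pi_0/N$. A union bound over witnesses therefore gives

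$$P(x\in\mathcal O_j)\le\rho_j,\qquad\rho_j=\binom{q_j}{t_j}\rho_{j-1}^{t_j}\le(e^{-2}Kt_j\rho_{j-1})^{t_j}.$$

By (9), $\rho_0\le1/(Kt_1)$. If $\rho_{j-1}\le1/(Kt_j)$, then $\rho_j\le e^{-2t_j}$. For $j<k$, writing $y=\log^{(k+1-j)}p\ge1$, we also have

$$Kt_{j+1}\le2K^2e^y\le e^{2Ky}\le e^{2t_j}.$$

So the induction continues up to $\rho_k\le e^{-2t_k}\le p^{-2}$. It follows that $P(\mathcal O_k\ne\emptyset)\le1/p\le1/4$. Every rule therefore has $P(\hat b\ne b)\ge3/8$.

The excess divergence of $\hat b$ is at least $\Delta\mathbf 1\{\hat b\ne b\}-|V^+-V^--b\Delta|$. By (14), its average is at least $\Delta/4$. The theorem follows from (9), the bound $t_1\le2K\log^{(k)}p$, and the bounds on $N$, $K$ and $\gamma$ in Step 1. □

Theorems 2 and 3, together with (4), prove (2). They also give the exact condition for consistency.

**Corollary 1.** *Consider the logistic model on the unit ball under* (C2).

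(a) *Along any sequence $(n,p)$ with $p\to\infty$, the following are equivalent: $R(n,p)\to0$; $S(n,p)\to0$; and, for every fixed $k$, $p/n\le\log^{(k)}p$ eventually.*

(b) *For $p\ge p_0$,*

$$\exp(-C^{\log^*p})\le R(p,p)\le C(\log^*p)^{-1/2}.$$

(c) *For $n\ge p\ge p_0$,*

$$\exp(-C^{\log^*p})\sqrt{p/n}\le R(n,p)\le4\sqrt{p/n}.$$

**Proof.** If the last condition in (a) holds, Theorem 2 gives $\limsup R\le Ck^{-1/2}$ for every $k$. Hence $R\to0$, and $S\to0$ by (4). If the condition fails for some $k$, Theorem 3 gives $2R\ge S\ge\exp(-C^k)$ along a subsequence.

For (b) and (c), take $k=\log^*p$, so that $1\le\log^{(k)}p<e$. Then apply Theorems 2 and 3 with (4) and (5). □

## 6. Discussions

The aim of comparing non-nested candidates by bias reduction, with the truth left unspecified, can be met well beyond the range in which the maximized likelihood is consistent. Under (C1) and (C2), for example, $n=\lceil p/\log^*p\rceil$ observations give a uniformly consistent criterion. This needs no correct specification, no moments beyond the second, and no knowledge of the covariance beyond its upper bound.

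For logistic candidates, the lower bound shows how little further any criterion can go. The factor $\exp(C^{\log^*p})$ grows more slowly than every fixed iterated logarithm. By Corollary 1(c), when $n\ge p$, no jackknife, bootstrap or analytic correction improves the worst case rate $\sqrt{p/n}$ by even one such factor. The polynomial savings of Kong and Valiant (2018) therefore do not extend to this class, and neither does the single logarithm familiar from entropy estimation.

Our criterion identifies what is statistically possible, but its constants are far too large for practical use. It also differs from the delete-one criterion of Lee, Babu and Rao: it applies the jackknife at every step of the maximization, rather than once to the maximum.

Three questions remain. The consistency threshold is exact, but the dependence on $k$ in (2) is determined only between $\exp(-C^k)$ and $k^{-1/2}$. The lower bound is proved for the logistic likelihood only, and it would be useful to know which other likelihoods share its threshold. Finally, the upper bound does not cover log likelihoods with unbounded slope, such as that of Poisson regression.
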